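# Depth limits the robustness of neural score-matching Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural score-matching Bayes protects simulation-based inference against outliers through a weight that decays like $\|x\|^{-2/\zeta}$, with $\zeta=1$ recommended for masked autoregressive flows. We determine which values of $\zeta$ are safe for flows with tanh conditioners and softplus scales in data dimension $d\ge3$. All flows with a given architecture are robust if and only if $\zeta\le2/(\kappa+1)$, where $\kappa$ is a combinatorial quantity that equals the depth $L$ when the coordinate order is reversed between layers. Above this threshold, there is a flow for which one outlier can drive a coordinate of the posterior to any prescribed value.

Failure is also typical. For $L\ge2$ and $d\ge2L+1$, the threshold is exactly $2/(L+1)$ for all orderings and almost all network weights. Already for $d=3$, the choice $\zeta=1$ has unbounded influence for almost all weights, unless every layer begins with the same two coordinates. Under a disjointness condition on the last three orderings, which requires $d\ge8$, almost every network admits single outliers that move the $\zeta=1$ posterior to total variation distance arbitrarily close to one. Passing the conditioner inputs through $\operatorname{arsinh}$ makes $\zeta=1$ safe at every depth.

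## 1 Introduction

Amortised simulation-based inference (SBI) trains a neural surrogate once and reuses it for every dataset. An outlier queries this surrogate far from its training data, so any guarantee of robustness depends on how the architecture extrapolates. Bharti et al. (2026) introduced *neural score-matching Bayes* (NSM-Bayes) to obtain such a guarantee. The method multiplies a score-matching loss by a decaying weight, and is robust when the weight offsets the growth of the surrogate's derivatives.

For masked autoregressive flows (MAFs; Papamakarios et al., 2017), their Proposition 3 bounds the score by a multiple of $1+\|x\|^2$. This permits an inverse multiquadric weight with $\zeta\le1$. The calculation treats one autoregressive transform, but the conclusion is applied to the stacked flows used in practice. This leaves open whether the range of $\zeta$ can be enlarged, and whether it survives stacking.

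In dimension at least three the range cannot be enlarged, and stacking can shrink it. To see why, take $d=3$ and two layers, with bounded positive multipliers $a$ and $\psi$:
$$y_3=x_3\,a(x_1-x_2),\qquad z_1=x_1\,\psi(y_3-x_2+\tanh\theta),\qquad a(0)=1,\quad a'(0)\neq0 .$$
At $x=(R,R,R)$, neither multiplier is saturated. Changing $x_1$ by $1/R$ changes $y_3$ by order one, and hence changes the log-density by order $R^2$. The score therefore has order $R^3$, and the loss at $\zeta=1$ has order $R^2$.

We show that this amplification determines the limits of the method. Section 3.1 gives the exact worst-case threshold for every depth and sequence of orderings. Section 3.2 shows that amplification occurs for almost all network weights, under mild conditions on the dimension or orderings. Section 3.3 shows, under a stronger condition on the orderings, that it lets one observation displace almost all of the posterior mass. Section 3.4 gives a change of architecture that prevents it. All proofs are in the Supplementary Materials.

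## 2 Background

### 2.1 Neural Score-matching Bayes

Let $q_\phi(x|\theta)$ be a surrogate density on $\mathbb R^d$ with network weights $\phi$. NSM-Bayes is a generalised posterior (Bissiri et al., 2016) built from the weighted score-matching loss (Hyvärinen, 2005; Barp et al., 2019; Altamirano et al., 2023)
$$\ell(\theta,x)=w(x)^2\|\nabla\log q_\phi\|^2+2\nabla(w^2)^\top\nabla\log q_\phi+2w(x)^2\Delta\log q_\phi ,$$
where derivatives are in $x$. Given observations $x^o_{1:n}$, the posterior is
$$\pi^o(\theta)\propto\pi(\theta)\exp\Big(-\beta\sum_{i=1}^n\ell(\theta,x_i^o)\Big).$$
We write $\pi^x$ for the posterior after $x_n^o$ is replaced by $x$.

**Assumption A1.** The prior density $\pi$ on $\mathbb R^{d_\Theta}$ is bounded, continuous and positive. The weight is $w(x)=(1+\|x-x_0\|^2_{\Xi^{-1}})^{-1/\zeta}$. The centre $x_0$, the positive definite matrix $\Xi$, and $\beta,\zeta>0$ are fixed.

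The posterior influence function (Ghosh and Basu, 2016; Matsubara et al., 2022) is the derivative of the posterior density under infinitesimal contamination of the empirical measure at $x$:
$$\operatorname{PIF}(x,\theta)=-\beta n\,\pi^o(\theta)\Big\{h_x(\theta)-\int h_x\,d\pi^o\Big\},\qquad h_x=\ell(\cdot,x)-\frac1n\sum_{i=1}^n\ell(\cdot,x_i^o).\tag{1}$$
We call NSM-Bayes *robust* (globally bias-robust) if $\sup_{x,\theta}|\operatorname{PIF}(x,\theta)|<\infty$. The absolute value follows Appendix A.2 of Bharti et al. (2026).

### 2.2 Masked Autoregressive Flows

An MAF maps $y_0=x$ through $L$ layers to a standard Gaussian vector $y_L$, with
$$y_{l,i}=(y_{l-1,i}-\mu_{l,i})/\sigma_{l,i}.$$
Each layer has its own ordering of the coordinates. A *prefix* is an initial segment of this ordering. The prefixes of sizes two and three are the *leading pair* and the *leading triple*.

The shifts and scales come from a masked network (Germain et al., 2015), in which every hidden unit has a degree in $\{0,\dots,d-1\}$. A unit $\nu$ of degree $m$ in the first hidden layer reads the prefix $I_\nu$ of size $m$ and computes
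$$t_\nu=\tanh u_\nu,\qquad u_\nu=\sum_{i\in I_\nu}W_{\nu i}\,y_{l-1,i}+c_\nu(\theta),\qquad c_\nu(\theta)=b_\nu+\tanh(V_\nu\theta+b'_\nu).\tag{2}$$
A unit of degree $m$ in a later hidden layer reads the preceding units of degree at most $m$. The outputs for the coordinate in position $m$ read the final hidden units of degree less than $m$.

**Assumption A2.** Each conditioner has one or more hidden layers, built from affine maps and tanh. These hidden layers have the same list of degrees, in which each of $1,\dots,d-1$ occurs at least twice. The shifts are affine outputs, and the scales are affine outputs followed by softplus.

The closest earlier observation is that of Behrmann et al. (2021, Theorem 2), who showed that an affine coupling block is not globally Lipschitz because its scale multiplies an unbounded input. That is the one-layer effect which we iterate. Their result does not determine whether several layers can be unsaturated at the same distant point, which is the central issue here. Jaini et al. (2020) study the tails of affine flow densities, rather than their derivatives. The later growth estimates of Laplante et al. (2026, Appendix B.4) concern a single autoregressive transform.

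## 3 Robustness

We assume A1 and A2 throughout. The clean observations and their number $n$ are arbitrary.

### 3.1 The Exact Threshold for Masked Autoregressive Flows

For $d\ge3$, a *chain* is a sequence of prefixes $I_1,\dots,I_k$, taken from layers $l_1<\dots<l_k$, such that
$$2\le|I_j|\le d-1\quad\text{and}\quad I_{j+1}\not\subseteq I_j .$$
Let $\kappa\le L$ be the greatest length of a chain. If consecutive layers have different leading pairs, as they do when the order is reversed, then $\kappa=L$. If all layers share one ordering, then $\kappa=\min\{L,d-2\}$. For $d\le2$, set $\kappa=1$.

**Proposition 1.** *For every $\phi$ there is $C<\infty$ such that, for all $x$ and $\theta$,*
$$\|\nabla\log q_\phi(x|\theta)\|\le C(1+\|x\|)^{\kappa+1},\qquad\|\nabla^2\log q_\phi(x|\theta)\|\le C(1+\|x\|)^{2\kappa}.$$

**Theorem 1.** *Fix an architecture with $d\ge3$.*

*(a) If $\zeta\le2/(\kappa+1)$, then for every $\phi$ the loss is bounded and NSM-Bayes is robust.*

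*(b) If $\zeta>2/(\kappa+1)$, there is a $\phi$ for which NSM-Bayes is not robust. For this $\phi$ and every $\theta^\dagger\in\mathbb R$, there are outliers $x_R$ such that the law of $\theta_1$ under $\pi^{x_R}$ converges weakly to the point mass at $\theta^\dagger$ as $R\to\infty$.*

The proofs are in Sections A.2 and A.3. These results confirm the guarantee of Bharti et al. (2026) for $L=1$ and for $d\le2$, which includes their g-and-k experiment. The guarantee does not extend to any architecture with $\kappa\ge2$. For example, five layers with reversed orderings require $\zeta\le1/3$.

### 3.2 Lack of Robustness of Almost Every Flow

Theorem 1(b) uses specially chosen weights, and one might hope that a fitted network behaves better. The next result shows that, in general, it does not.

**Assumption A3.** There are $k\ge2$ consecutive layers with prefixes $I_1,\dots,I_k$ of size at most $d-1$ such that each $I_j$ satisfies one of the following:

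- it has at least two coordinates outside $I_1\cup\dots\cup I_{j-1}$;
- it is a pair with exactly one coordinate outside this union.

**Theorem 2.** *Suppose A3 holds and $\zeta>2/(k+1)$. Then NSM-Bayes is not robust for Lebesgue-almost every $\phi$.*

**Corollary 1.**

*(a) Let $L\ge2$ and $d\ge2L+1$, with arbitrary orderings. For almost every $\phi$, NSM-Bayes is robust if and only if $\zeta\le2/(L+1)$.*

*(b) Let $d\ge3$, and suppose the leading pairs are not all equal. For almost every $\phi$, NSM-Bayes is not robust for any $\zeta>2/3$.*

The proofs are in Section A.5. The SIR experiment of Bharti et al. (2026) uses an MAF with $d=3$ and $\zeta=1$. In that dimension, five independent uniformly random orderings satisfy the hypothesis of (b) with probability $80/81$.

These conclusions hold almost surely for any training procedure whose output has a Lebesgue density, whatever its simulation budget. An arbitrarily small Gaussian perturbation of the fitted weights produces such a density. See Crăciun and Ghoshdastidar (2025) for conditions under which gradient descent preserves one.

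### 3.3 Posterior Collapse under a Single Outlier

Unbounded influence is a pointwise statement about a density, and could in principle involve very little posterior mass. Under a further condition on the orderings, it involves essentially all of it.

**Assumption A4.** For some $k\ge3$, the leading pairs of layers $L-k+1,\dots,L-1$ and the leading triple of layer $L$ are pairwise disjoint, and $d\ge2k+2$.

For $L\ge k$, $d\ge 2k+2$ and independent uniform orderings, a union bound shows that A4 holds with probability at least $1-2(k^2-1)/d$.

**Theorem 3.** *Suppose A4 holds and $\zeta>4/(2k-1)$. Then, for Lebesgue-almost every $\phi$,*
$$\sup_{x\in\mathbb R^d}\operatorname{TV}(\pi^x,\pi^o)=1 .$$
*In particular, A4 with $k=3$ gives this conclusion at $\zeta=1$.*

The proof is in Section A.6. It locates a narrow ridge in the tail of $q_\phi$, on which the leading terms of the score cancel and the Laplacian is large and negative. The loss then rewards a polynomially small set of parameters by an exponentially large factor.

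The estimates behind Theorems 1(b) and 3 are uniform over compact sets of admissible $(x_0,\Xi,\beta)$. The two collapse statements therefore persist when these quantities are re-estimated from the contaminated sample, provided they stay in such a set.

### 3.4 Robustness at Every Depth

By Proposition 1, the loss can be kept bounded by lowering $\zeta$ or by using a squared-exponential weight. Alternatively, one can keep $\zeta=1$ and modify the conditioners.

**Proposition 2.** *Replace $y_{l-1,i}$ by $\operatorname{arsinh}(y_{l-1,i})$ in (2), leaving the rest of the flow unchanged. If $\zeta\le1$, then the loss is bounded and NSM-Bayes is robust, for all dimensions, depths, orderings and weights.*

The proof is in Section A.7. The modified layers are still affine and autoregressive, so training, density evaluation and amortisation proceed as before.

## 4 Conclusion

The decay that NSM-Bayes needs from its weight depends on the depth of the flow. We found the exact worst-case requirement for $d\ge3$, and showed that almost every network attains it when $L\ge2$ and $d\ge2L+1$.

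Our negative results use carefully placed outliers of growing norm. We do not quantify how large these must be for a given fitted network, and the results are compatible with good performance under random contamination. They do not concern mixture density networks or the conjugate version of NSM-Bayes. When A4 holds with $k=L$, we leave open whether typical networks collapse for $2/(L+1)<\zeta\le4/(2L-1)$. We also leave open whether the disjointness in A4 can be removed.

# Supplementary Materials

## A Proofs

### A.1 Notation and basic estimates

Write $\langle x\rangle=1+\|x\|$ and $q=q_\phi$. Constants may depend on $\phi$, but not on $x$, $\theta$ or $R$. Unless stated otherwise, a *unit* belongs to the first hidden layer of some conditioner, and a *layer* is a layer of the flow.

Collect the activations (2) in a vector $t$. Treating $t$ as a free variable, we have
$$y_{l,i}=A_{l,i}(t)x_i+B_{l,i}(t),\qquad A_{l,i}=\prod_{l'\le l}\sigma_{l',i}^{-1}.$$
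These coefficients are analytic, and involve only units $\nu$ in layers up to $l$ with $i\notin I_\nu$. Since $t$ lies in a compact cube, they and their derivatives are bounded, and $A_{l,i}$ is bounded away from zero. In particular, $\langle y_{l,i}\rangle\asymp\langle x_i\rangle$.

For $\nu$ in layer $l$, write $u_\nu=U_\nu(x,t)+c_\nu(\theta)$, and write $\log q=F(x,t)$. Then
$$U_\nu=\Lambda_\nu+O(1),\qquad \Lambda_\nu(x,t)=\sum_{i\in I_\nu}W_{\nu i}A_{l-1,i}(t)x_i,$$
$$F=Q+O(\langle x\rangle),\qquad Q(x,t)=-\frac12\sum_iA_{L,i}(t)^2x_i^2 .$$
The same error bounds hold for derivatives in $t$. We use $\partial_\nu$ for the partial derivative in $t_\nu$ and $\nabla$ for the total derivative in $x$.

Put $N_\nu=\|\nabla t_\nu\|+\|\nabla^2t_\nu\|^{1/2}$. At the input of a layer, let $G_i$ be the sum of $N_{\nu'}$ over units of earlier layers with $i\notin I_{\nu'}$. The chain rule gives
$$\|\nabla y_i\|\lesssim1+\langle x_i\rangle G_i,\qquad\|\nabla^2y_i\|\lesssim G_i+\langle x_i\rangle G_i^2.\tag{3}$$
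Since $|\tanh'u|$ and $|\tanh''u|$ are at most $8e^{-2|u|}$,
$$N_\nu\lesssim e^{-|u_\nu|}\Big(1+\sum_{\nu'\text{ earlier}}\ \sum_{i\in I_\nu\setminus I_{\nu'}}|W_{\nu i}|\,\langle x_i\rangle N_{\nu'}\Big).\tag{4}$$
With $\bar N=1+\max_\nu N_\nu$, differentiating $F$ gives
$$\|\nabla\log q\|\lesssim\langle x\rangle^2\bar N,\qquad\|\nabla^2\log q\|\lesssim\langle x\rangle^2\bar N^2.\tag{5}$$
By A1, $w^2\asymp\langle x\rangle^{-4/\zeta}$ and
$$\ell=w^2\big\{\|\nabla\log q\|^2+2\Delta\log q+O(\|\nabla\log q\|/\langle x\rangle)\big\}.\tag{6}$$
Finally, (1) and positivity of $\pi^o$ show that robustness fails if
$$\sup_x|\ell(\theta,x)-\ell(\theta',x)|=\infty\quad\text{for some }\theta,\theta'.\tag{7}$$

### A.2 Proof of Proposition 1

Let $R=\langle x\rangle$. By (5), it suffices to prove $\bar N\lesssim R^{\kappa-1}$.

A unit with no non-zero weight $W_{\nu i}$ has $N_\nu=0$. If $I_\nu=\{p\}$ and $W_{\nu p}\ne0$, then $e^{-|u_\nu|}\lesssim\langle x_p\rangle^{-2}$, so (4) gives
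$$\langle x_p\rangle N_\nu\lesssim1+\sum_{\nu'\text{ earlier}:\ p\notin I_{\nu'}}N_{\nu'}.\tag{8}$$
For $d\le2$, all degrees are at most one, and induction on the layer gives $\bar N\lesssim1$.

Now let $d\ge3$. For $\nu$ of degree at least two, let $m_\nu$ be the greatest length of a chain ending with $I_\nu$ in the layer of $\nu$. Let $m(l)$ be the corresponding length for the leading pair $E_l$ of layer $l$. This is non-decreasing in $l$: a chain ending at $E_l$ can be extended by $E_{l+1}$ if the two pairs differ, and its last entry can be replaced if they agree.

We prove, by induction on the layer $l$ of $\nu$, that
$$N_\nu\lesssim R^{m_\nu-1}\ \text{ if }|I_\nu|\ge2,\qquad\langle x_p\rangle N_\nu\lesssim R^{(m(l)-2)_+}\ \text{ if }I_\nu=\{p\}.\tag{9}$$

Suppose first that $I_\nu=\{p\}$. A unit $\nu'$ of degree at least two in (8) has $E_l\not\subseteq I_{\nu'}$, so $m_{\nu'}-1\le m(l)-2$. Units $\nu'$ of degree one are covered by the monotonicity of $m(l)$.

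Suppose next that $|I_\nu|\ge2$, and consider a non-zero term of (4). There are three cases.

- If $|I_{\nu'}|\ge2$, then $I_\nu\not\subseteq I_{\nu'}$. Hence $m_{\nu'}\le m_\nu-1$, and the term is $O(R^{m_\nu-1})$.
- If $I_{\nu'}=\{p\}$ in layer $l'$ and $I_\nu\ne E_{l'}$, then $m(l')\le m_\nu-1$. The term has exponent at most $1+(m(l')-2)_+\le m(l')$.
- If $I_{\nu'}=\{p\}$ and $I_\nu=E_{l'}=\{p,p'\}$, then $|W_{\nu p'}|\langle x_{p'}\rangle\lesssim\langle x_p\rangle+|u_\nu|$. Including the factor $e^{-|u_\nu|}$, the term is $O(\langle x_p\rangle N_{\nu'})$. This suffices because $m(l')\le m_\nu$.

This proves (9), and hence the proposition. ∎

### A.3 Proof of Theorem 1

Proposition 1 and (6) give $|\ell(\theta,x)|\lesssim\langle x\rangle^{2\kappa+2-4/\zeta}$ uniformly in $\theta$. In particular, for any $\zeta$, the clean observations multiply the prior by a factor bounded above and away from zero. Part (a) follows from (1).

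For (b), fix a chain $I_1,\dots,I_\kappa$. Choose coordinates
$$i_0\in I_1,\qquad i_j\in I_{j+1}\setminus I_j\ \ (1\le j<\kappa),\qquad i_\kappa\notin I_\kappa,\qquad p_j\in I_j\setminus\{i_{j-1}\}.$$
Layers outside the chain are the identity. The $j$th chain layer forms $u_j=y_{i_{j-1}}-y_{p_j}$ from its input and changes only coordinate $i_j$. It multiplies this coordinate by $a(u_j)$ if $j<\kappa$, and by $\psi(u_\kappa+\tanh\theta_1)$ if $j=\kappa$, where
$$a(u)=\frac1{\operatorname{softplus}(s_0+h(\tanh u))},\qquad\psi(v)=\frac1{\operatorname{softplus}\big(s_0+h(\tanh(v+1)-\tanh(v-1))\big)}.$$
Here $\operatorname{softplus}(s_0)=1$, and $h$ composes one tanh for each hidden layer after the first. At most two units of degree $|I_j|$ are needed in each hidden layer, so A2 permits this flow. We have $a(0)=1$ and $\gamma:=a'(0)\ne0$. Moreover, $\psi'(v)=0$ only at $v=0$.

Take $x_R=R\mathbf 1+\rho R^{1-\kappa}e_{i_0}$, where $\gamma^{\kappa-1}\rho=-\tanh\theta^\dagger$. We claim that, at the input of chain layer $j$, every coordinate equals $R+O(R^{j-\kappa})$ and has gradient $O(R^{j-1})$, and that
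$$u_j=R^{j-\kappa}(\gamma^{j-1}\rho+o(1)),\qquad\nabla u_j=R^{j-1}\big(\gamma^{j-1}(e_{i_0}-e_{p_1})+o(1)\big).$$
This is immediate for $j=1$. If it holds for $j<\kappa$, then $u_j\to0$. Coordinate $i_j$ therefore becomes $R+\gamma Ru_j+o(R^{j+1-\kappa})$, with gradient $\gamma R\nabla u_j+o(R^j)$. The other coordinates are unchanged, which proves the claim for $j+1$.

Consequently, uniformly in $\theta$,
$$\nabla\log q(x_R|\theta)=-R^2(\psi\psi')(\tanh\theta_1-\tanh\theta^\dagger)\,\nabla u_\kappa+o(R^{\kappa+1}).$$
The Laplacian is $O(R^{2\kappa})$ by Proposition 1. Hence (6) gives, again uniformly,
$$\ell(\theta,x_R)=M_R\{J(\theta_1)+o(1)\},\qquad J(\theta_1)=(\psi\psi')^2(\tanh\theta_1-\tanh\theta^\dagger),$$
where $M_R\asymp R^{2\kappa+2-4/\zeta}\to\infty$. This implies (7).

For $r>0$, the infimum $J_r$ of $J$ over $|\theta_1-\theta^\dagger|>r$ is positive. The set $\{J<J_r/2\}$ has positive prior mass. Therefore
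$$\pi^{x_R}(|\theta_1-\theta^\dagger|>r)\lesssim e^{-\beta M_RJ_r/4}\to0 .\qquad∎$$

### A.4 The loss at a typical parameter value

We will construct outliers at $\theta=0$, where the flow does not depend on the context weights $V=(V_\nu)$. The following lemma controls the loss at other values of $\theta$.

**Lemma 1.** *Fix all weights except $V$, and fix a sequence $x_R$ with $\|x_R\|\asymp R\to\infty$. Along a subsequence, for almost every $V$ and almost every $\theta$,*
$$\ell(\theta,x_R)=o(R^{5-4/\zeta}).$$

*Proof.* Regard the activations as a function $t(x,c)$ of $x$ and the offsets $c=(c_\nu)$, which lie in the box $B=\prod_\nu[b_\nu-1,b_\nu+1]$. This function and its derivatives are definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use one consequence: the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3).

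Call $f(x,c)$ *tight* if $\sup_x\operatorname{Leb}\{c\in B:|f(x,c)|>M\}\to0$ as $M\to\infty$. Sums and products of tight functions are tight.

If $f$ is smooth, definable and tight, then so is $\partial f/\partial c_\nu$. Indeed, on each line in direction $c_\nu$, the set
$$\{|f|\le M,\ |\partial f/\partial c_\nu|>M^2\}$$
has a uniformly bounded number of components. On each component $f$ is monotone, so the component has length at most $2/M$. Fubini's theorem gives the assertion. Since $t$ is bounded, its first and second derivatives in $c$ are tight.

Differentiating $t=\tanh(U(x,t)+c)$ in $x_i$ and in $c_\nu$ gives linear systems with the same unipotent matrix. Comparing their right-hand sides yields
$$\frac{\partial t}{\partial x_i}=\sum_{\nu:\ i\in I_\nu}W_{\nu i}A_{l(\nu)-1,i}(t)\,\frac{\partial t}{\partial c_\nu},$$
where $l(\nu)$ is the layer of $\nu$. Applying this identity twice shows that $\bar N$ is tight. By (5) and (6), $|\ell|\lesssim\langle x\rangle^{4-4/\zeta}\bar N^2$.

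Now draw $V$ and $\theta$ independently from standard Gaussian laws. Then $c(\theta)$ has a density on $B$, so $\bar N^2/R\to0$ in probability along $x_R$. Pass to an almost surely convergent subsequence and apply Fubini's theorem. ∎

### A.5 Proof of Theorem 2 and Corollary 1

Call the $k$ layers in A3 the *run*. In its $j$th layer, choose a unit $\nu_j$ with prefix $I_j$, and let $o_j$ be the vector of weights leaving that unit. We may assume that all unmasked $W_{\nu i}$ are non-zero.

**Step 1: making the chosen units vanish together.** Set $\theta=0$ and, temporarily, $o_1=\dots=o_k=0$. In terms of the input $z$ of the run,
$$u_{\nu_j}=\sum_{i\in I_j}W_{\nu_ji}\,a_{ji}(z)z_i+r_j(z).$$
Here the $a_{ji}$ and $r_j$ are bounded and continuous, and the $a_{ji}$ are bounded below by a positive constant.

Call a coordinate of $I_j$ *new* if it lies in none of $I_1,\dots,I_{j-1}$. Choose one new coordinate of each $I_j$ as its *pivot*. Set every other new coordinate $z_i$ of $I_j$ to $\operatorname{sign}(W_{\nu_ji})K^jR$, where $K$ is a large constant. Set coordinates outside all the $I_j$ to $R$.

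Given trial values for the pivots, freeze $a_{ji}$ and $r_j$ at the resulting $z$, and solve $u_{\nu_1}=\dots=u_{\nu_k}=0$ for new pivot values. The system is triangular, so its solution depends continuously on the trial values. By induction, the solved coordinates in $I_1\cup\dots\cup I_j$ have size at most $C_jK^jR$, with $C_j$ independent of $K$, $R$ and the trial values.

For $K$ and then $R$ large, every solved pivot also has size at least $cR$. In the first case of A3, this holds because the new non-pivot terms are positive and dominate the older terms. In the second case, the pivot is comparable to the other member of its pair.

Brouwer's theorem now gives a point $z_R$ at which every $u_{\nu_j}$ vanishes and every coordinate has size $\asymp R$. Since $t_{\nu_j}=0$ there, **the forward pass at $z_R$ is the same for all values of $o_1,\dots,o_k$**. Pass to a sequence along which $z_R/R$ and all activations of the run converge.

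**Step 2: saturation outside the run.** Let $x_R$ be the preimage of $z_R$ under the earlier layers. We claim that, for almost all weights of the layers outside the run, each of their units of positive degree satisfies $|u_\nu|\ge cR$ eventually.

For a later layer, the input divided by $R$ converges to a vector with non-zero entries that does not depend on that layer's weights. Almost every row $W_\nu$ has a non-zero inner product with this vector. The activations and the rescaled output then converge, and we continue forwards.

For an earlier layer, recover the input from the output one coordinate at a time. The first $m$ input coordinates are determined by the output and by units of degree less than $m$. Their rescaled limit thus does not depend on the rows $W_\nu$ of degree $m$. The same argument applies by induction on $m$, and we continue backwards.

Thus $x_R/R\to\xi$, which has no zero entry, and $t\to t^*$. By (4), $N_\nu$ is exponentially small outside the run and is $O(R^{j-1})$ in its $j$th layer. In particular, $\Delta\log q=O(R^{2k})$.

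**Step 3: the leading term of the score.** For $\nu$ in the $j$th layer of the run, the chain rule gives $R^{1-j}\nabla t_\nu\to v_\nu$, where
$$v_\nu=(1-t_\nu^{*2})\,\partial_x\Lambda_\nu\quad(j=1),\qquad v_\nu=(1-t_\nu^{*2})\sum_{\nu'\text{ in run layer }j-1}(\partial_{\nu'}\Lambda_\nu)\,v_{\nu'}\quad(j>1).$$
All derivatives here are evaluated at $(\xi,t^*)$. Likewise,
$$R^{-k-1}\nabla\log q(x_R|0)\to S:=\sum_{\nu\text{ in run layer }k}(\partial_\nu Q)\,v_\nu .$$

Because $t^*_{\nu_j}=0$, derivatives in $t_{\nu_j}$ are linear in $o_j$, and all other factors are independent of $o=(o_1,\dots,o_k)$. Hence $S$ is a polynomial in $o$, and its part of degree $k$ is
$$(\partial_{\nu_k}Q)\prod_{j<k}(\partial_{\nu_j}\Lambda_{\nu_{j+1}})\;v_{\nu_1},\qquad v_{\nu_1}\neq0.\tag{10}$$

Put $\lambda_{ji}=\partial_{\nu_j}\log A_{L,i}$. Each scalar factor in (10) is a non-zero linear combination of $(\lambda_{ji})_{i\notin I_j}$. This follows from $I_{j+1}\not\subseteq I_j$, from $|I_k|<d$, and from $\xi_i\ne0$ for all $i$.

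The linear map $o_j\mapsto(\lambda_{ji})_{i\notin I_j}$ is onto for almost all remaining weights. With one hidden layer, this is immediate. With more, the map is a product of invertible diagonal matrices and the following weight matrices:

- square blocks between hidden units of degree at least $|I_j|$, which are invertible for almost all weights;
- the block from these units to the scale outputs outside $I_j$, which has full row rank for almost all weights, since one column of each degree gives a triangular submatrix.

These conditions do not involve $t^*$. Thus (10) is a non-zero polynomial, and $S\ne0$ for almost every $o$. By (6),
$$\ell(0,x_R)\asymp R^{2k+2-4/\zeta}\to\infty .$$

**Step 4: conclusion.** The points $x_R$ do not depend on $V$, and $2k+2>5$. Lemma 1 therefore gives (7) for almost every $V$.

The set of weights for which the influence function is unbounded is Borel. We have shown that it has full measure in successive sections: the weights of the run other than $o$ and $V$, then those of the other layers apart from $V$, then $o$, and finally $V$. Fubini's theorem proves Theorem 2. ∎

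For Corollary 1(a), let $I_j$ be the shortest prefix of layer $j$ containing two new coordinates. Then $|I_j|\le2j\le d-1$, so A3 holds with $k=L$. The converse is Theorem 1(a). For (b), use the leading pairs of two consecutive layers in which they differ. In both cases one null set serves for all $\zeta$, since the construction does not involve $\zeta$. ∎

### A.6 Proof of Theorem 3

Now let the run consist of the last $k$ layers. Let $I_1,\dots,I_k$ be the sets in A4, and choose corresponding units $\nu_1,\dots,\nu_k$. We abbreviate the subscript $\nu_j$ to $j$, and retain the notation $\lambda_{ji}$. Set $\theta=0$.

Choose a coordinate $i_0$ outside all the $I_j$. Partition the coordinates into groups $C_0=\{i_0\}$, $C_j=I_j$ for $1\le j\le k$, and singletons $C_{k+1},C_{k+2},\dots$.

Call a unit *ordinary* if it has positive degree and is not one of the chosen units. A *pattern* assigns $\pm1$ to each ordinary unit, $0$ to $t_1,\dots,t_{k-1}$, and $\tanh c_\nu(0)$ to each unit of degree zero. The activation $t_k=\tau$ remains free. There are finitely many patterns, and no $\Lambda_\nu$ depends on $\tau$.

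**Step 1: generic conditions.** For almost every $\phi$, the following three conditions hold for every pattern.

*(G1) All unmasked $W_{\nu i}$ are non-zero. For each $j<k$, the numbers $\lambda_{ji}$ with $i\notin I_j$ are non-zero and distinct.*

These numbers are analytic in $\phi$. They are non-zero when all weights are positive, and any one of them can be made zero through its own output row. Hence the excluded sets are zero sets of non-trivial analytic functions.

Under (G1), the equation $\Lambda_j=0$ defines a line in $\mathbb R^{C_j}$ for $1\le j<k$. The two equations $\Lambda_k=0$ and $\partial_{k-1}\Lambda_k=0$ define a line in $\mathbb R^{C_k}$. For a singleton group, take the coordinate axis. A non-zero vector on any of these lines has no zero entry within its group. For $C_k$, this is because the three terms $W_{ki}A_{L-1,i}x_i$ are proportional to the cyclic differences of the three numbers $\lambda_{k-1,i}$.

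*(G2) If $\nu$ is ordinary and $I_\nu$ meets $C_j$, then $\Lambda_\nu$ is not identically zero on the line of $C_j$.*

For a fixed pattern, neither the line nor the coefficients $A_{l,i}$ depend on the row $W_\nu$. So (G2) excludes only a hyperplane of such rows.

*(G3) The function $\tau\mapsto\sigma_{L,i_0}$ has only non-degenerate critical points in $[-1,1]$, and none at $\pm1$.*

Before softplus, this function is $\omega^\top H(\tau)$ plus a constant, where $\omega$ is an output row and $H$ collects the hidden units that it reads. For almost all hidden weights, $H'(\tau)\ne0$ for every $\tau$, because the blocks between units of degree three are invertible. Apply Sard's theorem to the projection of the manifold $\{(\tau,\omega):\omega^\top H'(\tau)=0\}$ onto $\omega$. This projection is singular exactly where $\omega^\top H''(\tau)=0$, so almost every $\omega$ gives non-degeneracy. The endpoint conditions exclude two further hyperplanes.

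**Step 2: a consistent pattern.** For an ordinary unit $\nu$, let $j(\nu)$ be the smallest index of a group meeting $I_\nu$. Define an auxiliary version of each layer as follows. On input $y$, it assigns
$$t_\nu=\operatorname{sign}\sum_{i\in I_\nu\cap C_{j(\nu)}}W_{\nu i}y_i,\qquad\operatorname{sign}0:=1,$$
gives the other units their pattern values, and divides each $y_i$ by its scale. This map is triangular with positive multipliers, so it is a bijection.

In the $j$th layer of the run, every non-empty prefix meets $C_j$. The activations of that layer therefore depend only on $C_0,\dots,C_j$.

We can thus choose the input of the run one group at a time, starting with the value $1$ on $C_0$. Once $C_0,\dots,C_{j-1}$ are fixed, so are the activations of the first $j-1$ layers of the run. The equations defining the line of $C_j$ are then linear with known coefficients, and we choose a non-zero solution. Set the remaining singletons to $1$, and pull the resulting vector back through the auxiliary layers before the run.

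We obtain a pattern $t$ and non-zero vectors $\xi^j$ on its lines. By (G2), $t_\nu\Lambda_\nu(\xi^{j(\nu)},t)>0$ for all ordinary $\nu$. Put $\xi=\sum_j\delta^j\xi^j$ and, at $(\xi,t)$, define
$$g_j=\partial_j\Lambda_{j+1},\qquad e(\tau)=\partial_{k-1}Q,\qquad\Psi(\tau)=Q .$$
For small $\delta>0$, the following hold.

1. $\Lambda_j(\xi,t)=0$ for $1\le j\le k$, and $t_\nu\Lambda_\nu(\xi,t)>0$ for ordinary $\nu$.
2. $g_j\ne0$ for $j\le k-2$.
3. $e(\tau)\ne0$ on $[-1,1]$.
4. Either $\Psi$ has a non-degenerate interior local maximum $\tau^*$, or there is an endpoint $\tau^*\in\{-1,1\}$ with $\tau^*\Psi'(\tau^*)>0$.

The inequalities in property 1 follow by taking the lowest power of $\delta$. For property 2, if $I_{j+1}=\{p,p'\}$, then $g_j$ is a non-zero multiple of $\lambda_{jp}-\lambda_{jp'}$. For properties 3 and 4, as $\delta\to0$, $Q$ converges with all its $t$-derivatives to $-\frac12(A_{L,i_0}\xi^0_{i_0})^2$. Property 3 then follows from (G1). Property 4 follows from (G3), applied at a maximiser of the limit.

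At present $g_{k-1}=0$. Perturb $\xi$ slightly on $C_k$, within the plane $\Lambda_k=0$. This preserves properties 1–4 and gives $g_{k-1}$ whichever non-zero sign we choose. In the endpoint case, choose the sign so that
$$z_0:=-\frac{e(\tau^*)}{g_{k-1}\Psi'(\tau^*)}>0 .$$

**Step 3: a ridge.** Clamp all ordinary units to their pattern values. For $|v|\le\log R$, adjust one coordinate of $R\xi$ in each $I_j$ so that
$$u_1=\dots=u_{k-1}=0,\qquad u_k=v .$$
These are affine equations. Their solution $x_R(v)=R\xi+O(1+|v|)$ is continuous in $v$.

By property 1, the ordinary pre-activations at $x_R(v)$ have the prescribed signs and size at least $cR$. Clamping therefore changes $\log q$ and its first two derivatives there by $O(e^{-c'R})$. To see this, induct over the layers: each clamping error is exponentially small, with its derivatives, and each subsequent layer amplifies errors only polynomially. We may thus work with the clamped flow.

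The chain rule and (3) give, for $j\le k$,
$$\nabla u_j=R^{j-1}(g_1\cdots g_{j-1}\nabla u_1+o(1)),\qquad N_j=O(R^{j-1}),\qquad\|\nabla^2u_k\|=O(R^{2k-3}).$$
They also give $\nabla u_k=(\partial_{k-1}U_k)\nabla t_{k-1}+O(R^{k-2})$. Write $T=\tanh'v$ and
$$D(v)=\partial_{k-1}F+T\,(\partial_kF)(\partial_{k-1}U_k).$$
Since all $t$-derivatives of $F$ are $O(R^2)$, we obtain
$$\nabla\log q=D(v)\nabla t_{k-1}+O\big(R^{k-1}+|T\partial_kF|\,R^{k-2}\big),\tag{11}$$
$$\Delta\log q=\big(T^2\partial_k^2F-2T\tanh(v)\,\partial_kF\big)\|\nabla u_k\|^2+O\big(TR^{2k-1}+R^{2k-2}\big).\tag{12}$$

We now choose $v_R$ with $D(v_R)=0$.

- *Interior case.* Locally uniformly in $v$, we have $R^{-3}D(v)\to g_{k-1}T\,\Psi'(\tanh v)$. The limit changes sign at $v^*=\operatorname{artanh}\tau^*$, so there are zeros $v_R\to v^*$. Since $\Psi'(\tau^*)=0>\Psi''(\tau^*)$, equation (12) gives $\Delta\log q\le-cR^{2k}$.
- *Endpoint case.* For $z>0$, take $v$ with the sign of $\tau^*$ and with $T=z/R$, so that $|v|=\frac12\log R+O(1)$. Locally uniformly in $z$, we have $R^{-2}D\to e(\tau^*)+zg_{k-1}\Psi'(\tau^*)$. Hence there are zeros with $z\to z_0$. The first bracket in (12), divided by $R$, tends to $-2z_0\tau^*\Psi'(\tau^*)<0$. Thus $\Delta\log q\le-cR^{2k-1}$.

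In both cases, $D(v_R)=0$ and $|\partial_{k-1}U_k|\asymp R$ imply $|T\partial_kF|=O(R)$. By (11), $\|\nabla\log q\|^2=O(R^{2k-2})$. Writing $x_R=x_R(v_R)$, we conclude from (6) that
$$\ell(0,x_R)\le-4c_0R^\alpha,\qquad\alpha=2k-1-4/\zeta>0,$$
for some $c_0>0$ and all large $R$.

**Step 4: displacement of the posterior.** Return to the unclamped flow. Its derivatives in $(x,\theta)$ are polynomially bounded in $x$, uniformly in $\theta$. Hence $\ell(\theta,x_R)\le-2c_0R^\alpha$ on a ball of radius $R^{-C}$ around $0$. This ball has prior mass at least $R^{-C'}$.

Let $\mathcal G_R=\{\theta:\ell(\theta,x_R)\ge-c_0R^\alpha\}$. The clean observations contribute a factor bounded above and away from zero, so
$$\pi^{x_R}(\mathcal G_R)\lesssim R^{C'}e^{-\beta c_0R^\alpha}\to0 .$$

On the other hand, $x_R$ does not depend on $V$, and $2k-1\ge5$. For almost every $V$, Lemma 1 and dominated convergence give $\pi^o(\mathcal G_R)\to1$ along a subsequence. Hence $\operatorname{TV}(\pi^{x_R},\pi^o)\to1$ along that subsequence. The set of weights with $\sup_x\operatorname{TV}(\pi^x,\pi^o)=1$ is Borel, and Fubini's theorem completes the proof. ∎

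### A.7 Proof of Proposition 2

The representation $y_{l,i}=A_{l,i}(t)x_i+B_{l,i}(t)$ is unchanged, and so are (3), (5) and (6). The first two derivatives of $\operatorname{arsinh}y$ are $O(\langle y\rangle^{-1})$ and $O(\langle y\rangle^{-2})$. Since $\langle y_i\rangle\asymp\langle x_i\rangle$, equation (3) gives
$$\|\nabla\operatorname{arsinh}y_i\|\lesssim1+G_i,\qquad\|\nabla^2\operatorname{arsinh}y_i\|\lesssim(1+G_i)^2 .$$
Induction over the layers yields $\bar N\lesssim1$. By (5) and (6), $|\ell(\theta,x)|\lesssim\langle x\rangle^{4-4/\zeta}$ uniformly in $\theta$. This is bounded for $\zeta\le1$, and robustness follows from (1). ∎
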